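\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal N}\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}\newcommand{\T}{\mathsf T}
\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\id}{\operatorname{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{\lvert#1\rangle}\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\numberwithin{equation}{section}

\title{\Large\textbf{A continuum of mutually activating\\ zero-private-capacity quantum channels}}
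\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two quantum channels with zero private capacity can transmit private messages together. The known examples combine two kinds of channel: in one the environment can reproduce the receiver's state, and in the other its transpose. We ask how many mutually incompatible kinds there are, and show that there is a continuum. We construct a continuous one-parameter family of channels of fixed finite dimension in which every member has zero private capacity and every two distinct members have positive joint private capacity. Identical copies give no privacy, whereas any mismatch of the parameter gives some. The eavesdropper holds the full environment, the channels have positive partial transpose, and the activating inputs are diagonal in a product basis. The parameter is the exponent of an operator geometric mean that interpolates between a state and its transpose. It follows that no countable collection of tensor-closed zero-private-capacity classes contains all channels of zero private capacity.
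\end{abstract}

\section{Introduction}
A channel has zero private capacity exactly when its environment holds at least as much Holevo information as its receiver, for every ensemble and every blocklength~\cite{CWY,Devetak}. Zhu and Wang~\cite{ZW} discovered that this property can be lost under tensor products, and an independent example with Pauli channels appeared in~\cite{UHE}. Hirche~\cite{Hirche} extended both examples and related them to quantum estimation. El Ayachi and Rezki~\cite{ER} obtained activation with separable, but discordant, inputs.

Each of these constructions pairs an antidegradable channel with a transpose-antidegradable one~\cite{BDHM}. Eve can simulate Bob in the first case and the transpose of Bob in the second. Either class is closed under tensor products. So is the class of channels whose complement is completely less noisy than the channel~\cite{HRF}, which strictly contains the antidegradable class~\cite{ZWshadows}. Among any three channels from these classes, two therefore fail to activate each other. Is the choice between a state and its transpose really binary? More generally, how many zero-private-capacity channels can activate one another pairwise?

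We show that the choice can be varied continuously. We construct two families $\cN^+_\theta$ and $\cN^-_\theta$ and determine exactly which of their finite tensor products have zero private capacity (Theorem~\ref{thm:main}). The channels $\cN^+_\theta\otimes\cN^-_\theta$ then form a curve, in one fixed dimension, of zero-capacity channels that activate pairwise. This rules out any classification of zero private capacity by countably many tensor-closed classes (Proposition~\ref{prop:cover}). The activating encodings need neither entanglement nor discord. The dimension is very large, and we do not estimate the positive rates.

The idea is as follows. An operator $h$ has two second moments in a state $\beta$, namely $\Tr\beta h^\dagger h$ and $\Tr\beta hh^\dagger$, and transposition exchanges them. Privacy is already excluded if Eve can estimate Bob's observables with second moment at most $\Tr(h^\dagger\beta^sh\beta^{1-s})$, for one exponent $s\in[0,1]$. Our channels force the value of $s$. The main difficulty is exactness. Because arbitrarily close parameters must activate, the zero-capacity proof can lose nothing, although it must cover entangled inputs and the code must be secure against the full complement.

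\paragraph{Earlier ideas used.}
Excluding privacy through estimators of controlled variance is the signed-lift method of~\cite{ZWshadows}; see also~\cite{Hirche}. It corresponds to $s=0$. Interpolating quadratic forms to obtain entropy inequalities goes back to Uhlmann~\cite{Uhlmann}. We hide a classical label in symmetric and antisymmetric subspaces, as in data hiding~\cite{EW} and in bound entangled private states~\cite{HHHO}. The activation resembles the difference between parallel and antiparallel spins~\cite{GP}. Nonadditivity with classical inputs was shown in~\cite{TBR} for wiretap channels whose eavesdropper need not hold the full complement.

\section{The channels and main result}
\label{sec:construction}
Every system is finite dimensional. We write $\pi$ for a maximally mixed state, $\T$ for transposition of a whole output, and $\E$ for a uniform average. A channel $\Phi$ is PPT if $\T\Phi$ is completely positive. Its private capacity is~\cite{CWY,Devetak}
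\begin{equation}
P(\Phi)=\sup_{n\ge1}\frac1n\sup_{\text{ensembles}}
\bigl[\chi(\Phi^{\otimes n})-\chi((\Phi^c)^{\otimes n})\bigr],
\label{eq:capacity}
\end{equation}
where $\Phi^c$ is the full complement and $\chi(\cdot)$ is the Holevo information of the given input ensemble after the indicated channel.

The construction depends on a sign $\pm$ and a parameter $\theta\in[1/4,3/4]$. It also uses small constants $\kappa,\delta>0$ and large integers $m,d$. These four are fixed in that order during the proof, independently of the sign and of $\theta$.

\paragraph{Four letters.}
Let $\omega=e^{2\pi i/3}$, $p=81/82$ and $q=1/82$. On Bob's qubit $B$ and Eve's qubit $C$, set $\beta_0=\eta_0=\diag(p,q)$ and, for $x=1,2,3$,
\begin{equation}
\beta_x=\begin{pmatrix}2/3&\kappa\omega^x\\ \kappa\omega^{-x}&1/3\end{pmatrix},
\qquad
\eta_x=\begin{pmatrix}a&\lambda\kappa\omega^{\pm x}\\ \lambda\kappa\omega^{\mp x}&1-a\end{pmatrix}.
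\label{eq:letters}
\end{equation}
Eve's signal strength $\lambda\in[1,6]$ is chosen in~\eqref{eq:tuning}, and $a<1/2$ solves $a(1-a)=2/9+(\lambda^2-1)\kappa^2$. For small $\kappa$, the states $\beta_x$ and $\eta_x$ have the same two distinct positive eigenvalues. They are therefore the marginals of a vector $\psi_x\in B\otimes C$ of Schmidt rank two, which we choose continuously in $\lambda$.

Let $A_0=\mathbb C^4\otimes R$ with $R=(\mathbb C^2)^{\otimes16}$, and put
\[
\Pi_x=\proj x\otimes I_R,\quad \rho_x=\proj x\otimes\pi_R,\quad
Z_\pm=\sum_{x=1}^3\omega^{\pm x}\Pi_x,\quad
X_\pm=\frac13\sum_{x=1}^3\omega^{\pm x}\rho_x .
\]
An operator on $A_0$ is called \emph{classical} if it is a linear combination of the $\Pi_x$. With $h_+=\ket1\bra0$ and $h_-=\ket0\bra1$, we have
\begin{equation}
\frac13\sum_{x=1}^3\omega^{\pm x}\beta_x=\kappa h_\pm,\qquad
\frac13\sum_{x=1}^3\omega^{\pm x}\eta_x=\lambda\kappa\ket1\bra0 .
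\label{eq:signals}
\end{equation}
Moreover $\beta_0^sh_\pm\beta_0^{1-s}=b_\pm(s)h_\pm$, where
\begin{equation}
b_+(s)=p^{1-s}q^s,\qquad b_-(s)=p^sq^{1-s}.
\end{equation}

\paragraph{Random phases and a covering channel.}
Measuring the letter would hand it to Eve. We apply random phases instead. For $v\in\mathbb V=\{1,\omega,\omega^2\}^4$, define
\begin{equation}
V_v=\sum_{x=0}^3v_x\ket{\psi_x}\bra x\otimes I_R,\qquad
\cA_v(\rho)=\Tr_{CR}(V_v\rho V_v^\dagger)\otimes\pi_{D_0}.
\label{eq:branches}
\end{equation}
The maps $\cA_v$ are completely positive, and their average is the channel $\rho\mapsto\sum_x\Tr(\Pi_x\rho)\beta_x\otimes\pi_{D_0}$. The system $D_0$ comes from the next lemma, proved in Appendix~\ref{app:cover}. It supplies a branch that makes the final channel PPT and never lets Eve exclude the letter $0$ with certainty.

\begin{lemma}[Covering channel]
\label{lem:cover}
There is a channel $\cC:A_0\to B\otimes D_0$, depending only on $\kappa$, with a complement $\cC^c$ such that:
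\begin{enumerate}
\item[(a)] The Choi matrix of $\T\cC$ is positive definite.
\item[(b)] $\cC(\proj x\otimes\sigma)=\beta_x\otimes\Omega_0(\sigma)$ for a channel $\Omega_0$, and $\Tr_{D_0}\cC(\ket x\bra y\otimes\sigma)=0$ for $x\ne y$.
\item[(c)] $\cC^c(\rho_0)$ is invertible. Put $Y_\pm=\cC^c(X_\pm)\,\cC^c(\rho_0)^{-1}$ and $f_\pm=\Tr[\cC^c(X_\pm)^\dagger Y_\pm]$. Then $(\cC^c)^\dagger$ maps $Y_\pm$ to $f_\pm Z_\pm$, and maps $Y_\pm^\dagger Y_\pm$ and $Y_\pm^2$ to classical operators.
\end{enumerate}
\end{lemma}

We fix $\lambda>0$ by
\begin{equation}
(1-\delta)\frac{\lambda^2\kappa^2}{p}+\delta f_\pm=\frac{\kappa^2}{b_\pm(\theta)}.
\label{eq:tuning}
\end{equation}
As $\delta\to0$, $\lambda^2$ tends uniformly to $\lambda_0^2=p/b_\pm(\theta)\in[3,27]$. Thus $\lambda\in[1,6]$ for small $\delta$.

\paragraph{Hiding the phases.}
On $\mathbb C^d$, let $\cW_{\pm1}(\sigma)=(\Tr(\sigma)I\pm\sigma^\T)/(d\pm1)$ be the Werner--Holevo channels~\cite{WH}. Their Kraus operators are symmetric and antisymmetric matrices, respectively. For $e\in\{\pm1\}^m$ and $\alpha\subseteq\{1,\dots,m\}$, write $\cW_e=\bigotimes_j\cW_{e_j}$ and $e_\alpha=\prod_{j\in\alpha}e_j$. Partition the strings $e\ne(1,\dots,1)$ into nonempty sets $\Sigma_v$, $v\in\mathbb V$, such that
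\begin{equation}
\max_{v,\ \alpha\ne\emptyset}\ \bigl|\E_{e\in\Sigma_v}e_\alpha\bigr|=O(2^{-m/3}).
\label{eq:bias}
\end{equation}
A random partition works for large $m$. Indeed, $\sum_{e\in\Sigma_v}e_\alpha$ has mean $(2^m-1)/81$ for $\alpha=\emptyset$ and $-1/81$ otherwise. By Hoeffding's inequality, each of these $81\cdot2^m$ sums deviates by more than $2^{2m/3}$ with probability at most $2\exp(-2^{m/3}/2)$.

Our channels act on $A_0\otimes(\mathbb C^d)^{\otimes m}$:
\begin{equation}
\boxed{\ \cN^\pm_\theta=\delta\,\cC\otimes\cW_{+1}^{\otimes m}
+(1-\delta)\,\E_{v\in\mathbb V}\,\E_{e\in\Sigma_v}\ \cA_v\otimes\cW_e.\ }
\label{eq:channel}
\end{equation}
They are completely positive, trace preserving and continuous in $\theta$.

\begin{theorem}[A continuum of mutually activating channels]
\label{thm:main}
The constants $\kappa,\delta,m,d$ can be chosen so that the channels~\eqref{eq:channel} are PPT and the following holds. For any finite lists $(\theta_i)$ and $(\theta'_j)$ in $[1/4,3/4]$, with repetitions allowed,
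\begin{equation}
P\Bigl(\bigotimes_i\cN^+_{\theta_i}\otimes\bigotimes_j\cN^-_{\theta'_j}\Bigr)=0
\quad\Longleftrightarrow\quad \theta'_j\le\theta_i\ \text{ for all }i,j.
\label{eq:criterion}
\end{equation}
In particular, the channels $\cN_\theta=\cN^+_\theta\otimes\cN^-_\theta$ satisfy
\begin{equation}
P(\cN_\theta)=0,\qquad P(\cN_\theta\otimes\cN_{\theta'})>0\quad\text{whenever }\theta\ne\theta'.
\label{eq:continuum}
\end{equation}
In every positive case, a positive rate is achievable with inputs diagonal in the computational product basis.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
We begin with a condition on second moments that excludes privacy. We then remove the Werner--Holevo factors and verify the condition for what remains. The last subsection treats mismatched parameters.

\subsection{A comparison between a state and its transpose}
For positive definite matrices, let $F\#_sF'=F^{1/2}(F^{-1/2}F'F^{-1/2})^sF^{1/2}$, and extend to semidefinite matrices by decreasing limits. This mean is monotone in both arguments. It commutes with direct sums, tensor products and invertible congruences. Every positive linear map $\mu$ satisfies Ando's inequality $\mu(F\#_sF')\preceq\mu(F)\#_s\mu(F')$~\cite{Ando,KA}.

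We identify Hermitian forms with matrices. We write $F(h)$ for $F(h,h)$, and $F\circ L$ for the form $F(Lk,Lh)$. For a state $\beta$ and $0\le s\le1$, define
\begin{equation}
g_{\beta,s}(k,h)=\Tr(k^\dagger\beta^sh\beta^{1-s}),\qquad\beta^0=I.
\end{equation}
All these forms are diagonal in the matrix units of an eigenbasis of $\beta$, so $g_{\beta,s}=g_{\beta,0}\#_sg_{\beta,1}$. Let $K_\beta=\int_0^1g_{\beta,t}\,dt$. For $Z$ supported on the support of $\beta$, set
\begin{equation}
J_\beta(Z)=\sup_h\bigl[2\operatorname{Re}\Tr(h^\dagger Z)-K_\beta(h)\bigr]
=\sum_{i,j}|Z_{ij}|^2\,\frac{\ln y_i-\ln y_j}{y_i-y_j}.
\label{eq:fisher}
\end{equation}
Here the $y_i$ are the nonzero eigenvalues of $\beta$, and the quotient means $1/y_i$ when $y_i=y_j$. For traceless Hermitian $Z$, the number $J_\beta(Z)$ is minus the second derivative of $S(\beta+tZ)$ at $t=0$, with entropy in nats.

Given channels $\Phi,\Psi$ with a common input, a \emph{lift from $\Phi$ to $\Psi$} is a linear map $L$ between their output operators with $L(h^\dagger)=L(h)^\dagger$ and $\Psi^\dagger L=\Phi^\dagger$. Tensor products of lifts are lifts.

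\begin{lemma}[Fractional comparison]
\label{lem:fractional}
Let $L$ be a lift from $\Phi$ to $\Psi$ and let $s\in[0,1]$. If $g_{\Psi(\rho),0}\circ L\preceq g_{\Phi(\rho),s}$ for every state $\rho$, then $\chi(\Phi)\le\chi(\Psi)$ for every ensemble.
\end{lemma}
\begin{proof}
Take $\rho\succ0$ and put $\beta=\Phi(\rho)$, $\eta=\Psi(\rho)$. The hypothesis applied to $h^\dagger$ gives $g_{\eta,1}\circ L\preceq g_{\beta,1-s}$. Ando's inequality and monotonicity give, for $0<t<1$,
\[
g_{\eta,t}\circ L\preceq g_{\beta,s}\#_tg_{\beta,1-s}=g_{\beta,\,s+t(1-2s)}.
\]
Each function $u\mapsto y_i^uy_j^{1-u}$ is convex. Its average between $s$ and $1-s$ is therefore at most its average on $[0,1]$. Integrating in $t$ yields $K_\eta\circ L\preceq K_\beta$. Since $\Tr h^\dagger\Phi(Z)=\Tr L(h)^\dagger\Psi(Z)$, Eq.~\eqref{eq:fisher} gives $J_\beta(\Phi(Z))\le J_\eta(\Psi(Z))$. Hence $S(\Psi(\rho))-S(\Phi(\rho))$ is concave on invertible states, and by continuity on all states. This is the claim.
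\end{proof}

To handle entangled inputs, we keep the input as an operator index. Let $\cO$ be the space of output operators. A form $F(k,h)$ on $\cO$ with values in $\cL(A)$ is an operator on $A\otimes\cO$, through $\bra{\phi\otimes k}F\ket{\psi\otimes h}=\bra\phi F(k,h)\ket\psi$. Define
\[
F[\rho](k,h)=\Tr\rho F(k,h),\qquad F^\sharp(k,h)=F(h^\dagger,k^\dagger),\qquad G_\Phi(k,h)=\Phi^\dagger(k^\dagger h).
\]
The map $F\mapsto F[\rho]$ is positive. The operation $\sharp$ is partial transposition on $\cO$ in a Hermitian orthonormal basis. If $\Phi$ is completely positive, then $G_\Phi\succeq0$. For a channel,
\begin{equation}
G_\Phi[\rho]=g_{\Phi(\rho),0},\qquad G_\Phi^\sharp[\rho]=g_{\Phi(\rho),1}.
\label{eq:endpoints}
\end{equation}
Write $F\sqsubseteq F'$ if there is a form $F_1$ with
\begin{equation}
0\preceq F\preceq F_1,\qquad 0\preceq F_1^\sharp\preceq F'^\sharp.
\label{eq:order}
\end{equation}
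Both pairs of inequalities pass to tensor products, so $\sqsubseteq$ does too. It implies $F[\rho]\preceq F'[\rho]$, because $F^\sharp[\rho]$ is the transpose of $F[\rho]$.

An inequality $F\preceq F'$ that is tight on a subspace is destroyed by arbitrarily small cross terms. The order $\sqsubseteq$ tolerates the cross terms that we will meet. Let $\cO^\circ$ denote the traceless operators.

\begin{lemma}[Stability of a tight inequality]
\label{lem:stable}
For $c>0$ there is $\varepsilon>0$, depending only on $c$ and the dimensions, with the following property. Let $\Pi$ be a projector on $A$ and $\cT\subseteq\cO^\circ$ a subspace. Suppose that $F\succeq0$, that $F'^\sharp\succeq cI$, and that $\Delta=F'-F$ annihilates $A\otimes\mathbb CI$. Suppose also:
\begin{enumerate}
\item[(i)] $\Pi\Delta(k,h)\Pi=0$ for $k\in\cO$, $h\in\cT$, and $\Delta(k,h)$ commutes with $\Pi$ for $k,h\in\cT$.
\item[(ii)] On $A\otimes\cO^\circ$, $\Delta$ is within $\varepsilon$ in operator norm of a Hermitian operator that annihilates $\Pi A\otimes\cT$ and is at least $c$ on its orthogonal complement.
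\end{enumerate}
Then $F\sqsubseteq F'$.
\end{lemma}
\begin{proof}
Work on $A\otimes\cO^\circ$, and let $E$ project onto $\cT$. By (i) and (ii), $M=\Delta(\Pi\otimes E)$ satisfies $M=(\Pi^\perp\otimes E^\perp)M(\Pi\otimes E)$ and $\|M\|\le\varepsilon$. Put
\[
Q=M+M^\dagger+\|M^\sharp\|\,(\Pi\otimes E^\perp+\Pi^\perp\otimes E).
\]
The operator $M^\sharp$ is an off-diagonal block between the mutually orthogonal projectors $(\Pi\otimes E^\perp)^\sharp$ and $(\Pi^\perp\otimes E)^\sharp$. Hence $Q^\sharp\succeq0$. Both $Q$ and $Q^\sharp$ have norm $O(\varepsilon)$. The operator $\Delta-Q$ annihilates $\Pi A\otimes\cT$ and is at least $c-O(\varepsilon)$ on the complement. For small $\varepsilon$, the form $F_1=F'-Q$ therefore satisfies~\eqref{eq:order}.
\end{proof}

\subsection{Reduction to a fixed dimension}
Put $\cA_*=\cC$ and $\cM=\delta\cC+(1-\delta)\E_v\cA_v$. Let $r$ range over sign strings indexed by $\mathbb V\cup\{*\}$, and let $D$ consist of $D_0$ and a register for $r$. Define two maps on $A_0$:
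\begin{align}
\Phi(\rho)&=\E_r\Bigl(\cM(\rho)+\delta\sum_ir_i\cA_i(\rho)\Bigr)\otimes\proj r,\label{eq:phi}\\
\Psi(\rho)&=\delta\,\cC^c(\rho)\ \oplus\ (1-\delta)\,\E_v\proj v\otimes\Tr_B(V_v\rho V_v^\dagger).\label{eq:psi}
\end{align}
Their dimensions do not depend on $\delta,m,d$. As $\delta\to0$, uniformly in $\theta$,
\begin{equation}
\Phi(\rho)\longrightarrow\sum_x\Tr(\Pi_x\rho)\,\beta_x\otimes\pi_D.
\label{eq:limit}
\end{equation}
The Choi matrix of this limit and its partial transpose are positive definite. Thus $\Phi$ and $\T\Phi$ are channels for small $\delta$. Lemma~\ref{lem:cover}(b) gives the exact identities
\begin{equation}
\Phi(\proj x\otimes\sigma)=\beta_x\otimes\Omega(\sigma),\qquad
\Phi^\dagger(h\otimes I_D)=\sum_x\Tr(\beta_xh)\Pi_x,
\label{eq:exact}
\end{equation}
where the channel $\Omega:R\to D$ tends to $\sigma\mapsto\Tr(\sigma)\pi_D$.

\begin{lemma}[Removing the hiding systems]
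\label{lem:hide}
For every sufficiently small $\delta$ there are $m,d$ such that all the channels $\cN^\pm_\theta$ are PPT and the following holds. Let $\cN_1,\dots,\cN_n$ be any of them, with associated pairs $(\Phi_i,\Psi_i)$. If $\chi(\bigotimes\Phi_i)\le\chi(\bigotimes\Psi_i)$ for all ensembles, then $\chi(\bigotimes\cN_i)\le\chi(\bigotimes\cN_i^c)$ for all ensembles.
\end{lemma}
Appendix~\ref{app:hide} contains the proof. The register $r$ in~\eqref{eq:phi} accounts for the little that Bob learns about the hidden phases.

\subsection{Why a common exponent gives zero capacity}
Fix a sign and $\theta$, and abbreviate $b=b_\pm(\theta)$. Call $s\in[0,1]$ \emph{admissible} if $b_\pm(s)\ge b$. This means $s\le\theta$ for $\cN^+_\theta$ and $s\ge\theta$ for $\cN^-_\theta$. The right side of~\eqref{eq:criterion} says exactly that one $s$ is admissible for every factor. All limits below are uniform in $\theta$ and $s$.

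\paragraph{Step 1: the qubit comparison.}
The four states $\eta_x$ span $\cL(C)$. Hence a unique linear map $L_0$ satisfies $\Tr\eta_xL_0(h)=\Tr\beta_xh$ for all $x$. It preserves adjoints and the identity, and
\[
L_0(h_\pm)=\lambda^{-1}\ket1\bra0,\qquad
L_0(\proj0-pI)=\gamma\,(\proj0-pI),\qquad\gamma=\frac{p-2/3}{p-a}.
\]
Consider the variances
\[
w_{x,s}(h)=g_{\beta_x,s}(h)-|\Tr\beta_xh|^2,\qquad
u_x(h)=g_{\eta_x,0}(L_0h)-|\Tr\beta_xh|^2,
\]
with $u_x$ evaluated at $\lambda=\lambda_0$. They are forms on $\cL(B)/\mathbb CI$. There $w_{x,s}\succ0$, and an eigenbasis of $\beta_x$ shows that $w_{x,s}=w_{x,0}\#_sw_{x,1}$. In the basis $h_\pm,h_\mp,\proj0$,
\begin{equation}
w_{0,s}=\diag\bigl(b_\pm(s),\,b_\mp(s),\,pq\bigr),\qquad
u_0=\diag\bigl(b,\,q/\lambda_0^2,\,\gamma^2pq\bigr).
\label{eq:centre}
\end{equation}
Now let $\kappa\to0$. Then $a\to1/3$ and $\gamma\to79/161<1/2$. For $x\ne0$,
\[
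\lim w_{x,s}\succeq\diag(\tfrac13,\tfrac13,\tfrac29),\qquad
\lim u_x\preceq\diag(\tfrac19,\tfrac29,\tfrac1{18}),
\]
where we used $\lambda_0^2\ge3$. We may therefore fix $\kappa$ so that
\begin{equation}
\gamma<\tfrac12,\qquad \beta_x\succeq qI,\qquad u_x\preceq\tfrac34w_{x,s}\quad(x\ne0).
\label{eq:slack}
\end{equation}

\paragraph{Step 2: Eve's estimators.}
Give $\cO=\cL(B\otimes D)$ the norm $\|k\|^2=\Tr(k^\dagger k)/\dim D$. Split it as $\cO_0\oplus\cO_1$, where $\cO_0=\cL(B)\otimes I_D$ and $\cO_1$ is spanned by the products $k_B\otimes k_D$ with $\Tr k_D=0$. We identify $\cO_0$ with $\cL(B)$.

We define a lift $L$ from $\Phi$ to $\Psi$, using the two summands of~\eqref{eq:psi}. On $\cO_0$, set $L(I)=I$, $L(h_\pm)=h'$ and $L(h_\mp)=h'^\dagger$, with
\[
h'=\frac b\kappa\Bigl(Y_\pm\oplus\frac{\lambda\kappa}p\ket1\bra0_C\Bigr),\qquad
L(\proj0)=0\oplus\frac{L_0(\proj0)}{1-\delta}.
\]
Lemma~\ref{lem:cover}(c) and~\eqref{eq:tuning} give $\Psi^\dagger(h')=\kappa Z_\pm=\Phi^\dagger(h_\pm)$. Thus $\Psi^\dagger L=\Phi^\dagger$ on $\cO_0$. By~\eqref{eq:signals},
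\begin{equation}
h'\,\Psi(\rho_0)=\frac b\kappa\,\Psi(X_\pm).
\label{eq:score}
\end{equation}
For $k=k_B\otimes k_D\in\cO_1$, put $O_{xy}(k)=\bra x\Phi^\dagger(k)\ket y\in\cL(R)$. Let $t_{xy}=\frac12(\Tr_B\ket{\psi_y}\bra{\psi_x})^{-1}$, so that $\bra{\psi_x}t_{xy}\ket{\psi_y}=1$ and $t_{xy}^\dagger=t_{yx}$. Define
\begin{equation}
L(k)=0\oplus\frac1{1-\delta}\sum_v\proj v\otimes\Bigl[L_0(k_B)\otimes\Omega^\dagger(k_D)
+\sum_{x\ne y}v_x\bar v_y\,t_{xy}\otimes O_{xy}(k)\Bigr].
\label{eq:lift1}
\end{equation}
By~\eqref{eq:exact}, the first term reproduces the diagonal blocks of $\Phi^\dagger(k)$. For $x\ne y$, the average $\E_v(v_x\bar v_y\bar v_{x'}v_{y'})$ vanishes unless $(x',y')=(x,y)$, so the second term reproduces the other blocks. Hence $L$ is a lift. By~\eqref{eq:limit}, it tends to zero on $\cO_1$ as $\delta\to0$.

Let $\Gamma=G_\Psi\circ L$. For every product $k=k_B\otimes k_D$, we claim that
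\begin{equation}
\bra0\Gamma(k,h_\pm)\ket0=b\,\Tr(k_B^\dagger h_\pm)\,\Omega^\dagger(k_D)^\dagger.
\label{eq:evecross}
\end{equation}
For $k\in\cO_0$, the operator $\Gamma(k,h_\pm)$ is classical, by Lemma~\ref{lem:cover}(c) and the average over $v$. By~\eqref{eq:score} and~\eqref{eq:signals}, its value at the letter $0$ is
\[
\frac b\kappa\Tr L(k)^\dagger\Psi(X_\pm)=\frac b\kappa\Tr k^\dagger\Phi(X_\pm)=b\,\Tr(k_B^\dagger h_\pm).
\]
For $k\in\cO_1$, the second term of~\eqref{eq:lift1} averages to zero in this block. The first term contributes $b\lambda\Tr[L_0(k_B)^\dagger\ket1\bra0]\,\Omega^\dagger(k_D)^\dagger$. This equals the right side of~\eqref{eq:evecross}, by~\eqref{eq:signals} and the definition of $L_0$.

\paragraph{Step 3: interpolating forms.}
For $\zeta\in A_0\otimes\cO$, let $\zeta_1$ be its component in $A_0\otimes\cO_1$. Define $O\zeta\in A_0$ and $\hat\zeta\in A_0\otimes\cL(B)$ by linear extension from $\zeta=\phi\otimes k$, $k=k_B\otimes k_D$:
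\[
O\zeta=\Phi^\dagger(k)\phi,\qquad \hat\zeta=(I\otimes\Omega^\dagger(k_D))\phi\otimes k_B .
\]
With each $w_{x,s}$ extended by the identity on $A_0$, set
\begin{equation}
H_s(\zeta)=\|O\zeta\|^2+w_{0,s}(\Pi_0\hat\zeta)+\frac78\sum_{x\ne0}w_{x,s}(\Pi_x\hat\zeta)+\frac q2\|\zeta_1\|^2.
\label{eq:H}
\end{equation}
The map $\zeta\mapsto(\zeta_1,\ \hat\zeta\bmod A_0\otimes\mathbb CI,\ O\zeta)$ is triangular and invertible, and it does not depend on $s$. In these coordinates $H_s$ is a direct sum. Consequently
\begin{equation}
H_s=H_0\#_sH_1.
\label{eq:mean}
\end{equation}
For admissible $s$, define $H'_s$ by lowering the entry $b_\pm(s)$ of $w_{0,s}$ in~\eqref{eq:centre} to $b$. Then $0\preceq H'_s\preceq H_s$.

\paragraph{Step 4: three exact comparisons.}
We show that, for all sufficiently small $\delta$,
\begin{equation}
H_0\sqsubseteq G_\Phi,\qquad H_1\sqsubseteq G_\Phi^\sharp,\qquad\Gamma\sqsubseteq H'_s.
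\label{eq:three}
\end{equation}
Apply Lemma~\ref{lem:stable} with $\Pi=\Pi_0$. Take $\cT=\cO_0\cap\cO^\circ$ in the first two cases and $\cT=\mathbb Ch_\pm$ in the third. Each of the six forms takes the value $\Phi^\dagger(k)$ at $(I,k)$, so the differences annihilate $A_0\otimes\mathbb CI$.

For hypothesis (i), the forms being compared take classical values on $\cT\times\cT$. For $h\in\cO_0$ and $k=k_B\otimes k_D$, Eqs.~\eqref{eq:exact} and~\eqref{eq:H} give
\[
\bra0H_s(k,h)\ket0=g_{\beta_0,s}(k_B,h)\,\Omega^\dagger(k_D)^\dagger.
\]
By~\eqref{eq:exact}, this is the corresponding block of $G_\Phi$ when $s=0$ and of $G_\Phi^\sharp$ when $s=1$. For $H'_s$ and $h=h_\pm$, the block is the right side of~\eqref{eq:evecross}.

For hypothesis (ii), let $\delta\to0$. All six forms converge. The limits act trivially on $R$, and they are block diagonal in $x$ and in $\cO_0\oplus\cO_1$. The limits of $G_\Phi$, $G_\Phi^\sharp$ and $H'_s$ are positive definite. By this block structure, so are their images under $\sharp$. The limiting differences are
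\[
\begin{array}{c|ccc}
&\cO_0,\ x=0&\cO_0,\ x\ne0&\cO_1\\ \hline
G_\Phi-H_0&0&\frac18w_{x,0}&\succeq q/2\\[2pt]
G_\Phi^\sharp-H_1&0&\frac18w_{x,1}&\succeq q/2\\[2pt]
H'_s-\Gamma&\diag\bigl(0,\ b_\mp(s)-q/\lambda_0^2,\ (1-\gamma^2)pq\bigr)&\frac78w_{x,s}-u_x&q/2
\end{array}
\]
By~\eqref{eq:slack} and $b_\mp(s)\ge q$, each row is positive semidefinite on $A_0\otimes\cO^\circ$, with kernel exactly $\Pi_0A_0\otimes\cT$. The gap is uniform by compactness. This proves~\eqref{eq:three}. We now fix $\delta$, and then take $m,d$ from Lemma~\ref{lem:hide}.

\paragraph{Step 5: all blocklengths.}
Take finitely many factors with a common admissible $s$. Boldface denotes the tensor product over these factors. For any joint input $\rho$, Eqs.~\eqref{eq:three} and~\eqref{eq:mean} and Ando's inequality give
\[
\boldsymbol\Gamma[\rho]\preceq\mathbf H'_s[\rho]\preceq\mathbf H_s[\rho]
\preceq\mathbf H_0[\rho]\,\#_s\,\mathbf H_1[\rho]
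\preceq G_{\boldsymbol\Phi}[\rho]\,\#_s\,G_{\boldsymbol\Phi}^\sharp[\rho].
\]
By~\eqref{eq:endpoints}, the two ends are $g_{\boldsymbol\Psi(\rho),0}\circ\mathbf L$ and $g_{\boldsymbol\Phi(\rho),s}$. Lemmas~\ref{lem:fractional} and~\ref{lem:hide} show that the full environment of the product has at least the receiver's Holevo information. Repeating the list of factors covers every blocklength in~\eqref{eq:capacity}. The product therefore has zero private capacity.

\subsection{From a mismatch to a private rate}
Let $\theta<\theta'$. We prove $P(\cN^+_\theta\otimes\cN^-_{\theta'})>0$. Alice uses mixtures of products of the letters $\rho_x\otimes\pi$, with all hiding systems maximally mixed.

Symmetric and antisymmetric matrices are Hilbert--Schmidt orthogonal. On these inputs, the full complement of~\eqref{eq:channel} therefore has no coherence between different strings $e$. Up to its weight, the block for $e$ is $\cC^c(\rho_x)$ or $\Tr_B(V_v\rho_xV_v^\dagger)$, tensored with a state independent of $x$. Eve's output can thus be produced from $\Psi(\rho_x)$ by a fixed channel, and it suffices to bound the information in $\Psi$. The state $\Psi(\rho_0)$ is invertible, and~\eqref{eq:tuning} says that
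\begin{equation}
\Tr\bigl[\Psi(X_\pm)^\dagger\Psi(X_\pm)\Psi(\rho_0)^{-1}\bigr]=\kappa^2/b_\pm(\theta).
\label{eq:rld}
\end{equation}

On $n$ uses of the pair, take the background $\rho_0^{\otimes2n}$ and the traceless Hermitian direction
\[
Z=X+X^\dagger,\qquad X=(X_+\otimes X_-)^{\otimes n}.
\]
Bob keeps only his qubits. By~\eqref{eq:signals}, $X$ becomes $(\kappa^2\ket{10}\bra{01})^{\otimes n}$. Both $\ket{10}$ and $\ket{01}$ have eigenvalue $pq$ in $\beta_0\otimes\beta_0$. His value of~\eqref{eq:fisher} in the direction $Z$ is therefore
\begin{equation}
J_B=2\,(\kappa^4/pq)^n.
\label{eq:bob}
\end{equation}
For Eve, use the elementary bound
\[
\frac{\ln y-\ln y'}{y-y'}\le\frac{1+|\ln y-\ln y'|}{\max(y,y')}.
\]
Her background is an $n$th tensor power of an invertible state, so the numerator is at most $1+c_0n$ for a constant $c_0$. Also $\sqrt J$ is a norm invariant under adjoints. Eq.~\eqref{eq:rld} now gives
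\begin{equation}
J_E\le4(1+c_0n)\Bigl(\frac{\kappa^4}{b_+(\theta)b_-(\theta')}\Bigr)^n
=4(1+c_0n)\,81^{-n(\theta'-\theta)}\,(\kappa^4/pq)^n.
\label{eq:eve}
\end{equation}
Fix $n$ so large that $J_E<J_B$. Both output backgrounds are invertible, so the strict inequality persists at $\bar\rho=(1-\varepsilon)\rho_0^{\otimes2n}+\varepsilon\pi$ for small $\varepsilon>0$. For small $t$, the operators $\bar\rho\pm tZ$ are mixtures of product letters. Used with equal probabilities, they give a Holevo difference of at least
\[
\tfrac12(J_B-J_E)\,t^2+o(t^2)>0
\]
nats, with $J_B,J_E$ evaluated at $\bar\rho$. Private coding over this ensemble~\cite{Devetak} achieves a positive rate with diagonal inputs.

If the right side of~\eqref{eq:criterion} fails, the product contains such a pair, and Alice feeds fixed inputs to the other factors. This proves~\eqref{eq:criterion}. Eq.~\eqref{eq:continuum} is a special case, so Theorem~\ref{thm:main} follows.

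\section{Why no countable list of classes suffices}
Call a class of channels \emph{nonactivating} if $P(\cN\otimes\cN')=0$ for any two of its members, equal or not. Every class of zero-private-capacity channels that is closed under tensor products is nonactivating.

\begin{proposition}[No countable classification]
\label{prop:cover}
There are fixed input and output dimensions for which the PPT channels of zero private capacity cannot be covered by fewer than continuum many nonactivating classes. No channel $\cN_\theta$ is antidegradable or transpose-antidegradable.
\end{proposition}
\begin{proof}
By~\eqref{eq:continuum}, a nonactivating class contains $\cN_\theta$ for at most one $\theta$. This gives the first statement.

For the second, $\Tr(Y^\dagger Y\sigma^{-1})$ cannot increase when a channel is applied to $Y$ and $\sigma$~\cite{LR}. For the input pair $(X_\pm,\rho_0)$, Eve's value is at most $\kappa^2/b_\pm(\theta)<\kappa^2/q$, by~\eqref{eq:rld}. The value $\kappa^2/q$ is attained by Bob's qubit for $\cN^-_\theta$, and by its transpose for $\cN^+_\theta$. Hence $\cN^-_\theta$ is not antidegradable and $\cN^+_\theta$ is not transpose-antidegradable. Either property would pass from $\cN_\theta$ to each factor by fixing the other input.
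\end{proof}

The cardinality is the largest possible, since there are only continuum many channels of given dimensions.

\section{Discussion}
Eqs.~\eqref{eq:bob} and~\eqref{eq:eve} show where the privacy comes from. At Bob, the signal raises one qubit and lowers the other, so it connects two equally likely states. At Eve, both qubits move in the same direction, so the signal connects a likely state to an unlikely one and carries less information. Her stronger signal compensates exactly when $\theta'\le\theta$. The zero-capacity proof shows that no other encoding moves this threshold. In particular, superactivation of private capacity does not require an antidegradable factor or a transpose-antidegradable one.

Two questions remain. The large dimension comes from making Eve the full complement, while the signal itself lives on qubits; much smaller examples may exist. Also, products of our channels are PPT and so have zero quantum capacity. Smith and Yard~\cite{SY} activated quantum capacity by combining two classes of channels. We do not know whether there is a continuum of zero-quantum-capacity channels that activate one another pairwise.

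\appendix
\section{The covering channel}
\label{app:cover}
We prove Lemma~\ref{lem:cover}.

\paragraph{Independent Kraus operators.}
Let $\Xi$ be the sixteenth tensor power of the qubit channel $\sigma\mapsto(\Tr(\sigma)I+\sigma^\T)/3$. It acts on $R$ and has $3^{16}$ Kraus operators. The Choi matrix of $\T\Xi$ is positive definite.

There are channels $\Xi_v$, $v\in\mathbb V$, arbitrarily close to $\Xi$, whose $81\cdot3^{16}$ Kraus operators $K_{v,i}$ are jointly linearly independent. To see this, note that the $81$-tuples of isometries $R\to R\otimes\mathbb C^{3^{16}}$ form a connected real-analytic manifold. The Gram determinant of the Kraus operators is real analytic on it. It is nonzero at a tuple built from distinct Pauli operators, which exists because $3^{20}<4^{16}$. It is therefore nonzero on a dense set.

Define $\widetilde V_v$ as in~\eqref{eq:branches}, using fixed purifications $\widetilde\psi_x\in B\otimes C$ of the $\beta_x$. Set
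\[
\cC_0(\rho)=\E_v\,(\id_B\otimes\Xi_v)\bigl(\Tr_C\widetilde V_v\rho\widetilde V_v^\dagger\bigr).
\]
This channel satisfies (b), with $\Omega_0=\E_v\Xi_v$. If every $\Xi_v$ equalled $\Xi$, it would be $\rho\mapsto\sum_x\beta_x\otimes\Xi(\bra x\rho\ket x)$, which satisfies (a). Choose the $\Xi_v$ close enough to $\Xi$ to retain (a).

On $\ket0\otimes R$, the Kraus operators of $\cC_0$ are nonzero multiples of ${}_C\langle j|\widetilde\psi_0\rangle\otimes K_{v,i}$, with $j=0,1$. They are linearly independent because $\beta_0$ is invertible. Up to normalization and transposition, $\cC_0^c(\rho_0)$ is their Gram matrix, so it is invertible.

\paragraph{Symmetrization.}
Let $\mathbb G$ be the finite group generated by the matrices $\diag(v)$, the cyclic shift of the letters $1,2,3$, and the Pauli operators on $R$. Let $j(U)\in\mathbb Z_3$ be the shift performed by $U\in\mathbb G$. Conjugation by $\Theta=\diag(\omega,1)$ fixes $\beta_0$ and shifts $\beta_1,\beta_2,\beta_3$ cyclically. Define
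\begin{align*}
\cC(\rho)&=\E_U\ \Theta_B^{-j(U)}\cC_0(U\rho U^\dagger)\Theta_B^{j(U)}\otimes\proj U,\\
\cC^c(\rho)&=\E_U\ \cC_0^c(U\rho U^\dagger)\otimes\proj U.
\end{align*}
These channels are complementary, and $D_0=R\otimes\mathbb C^{\mathbb G}$. Properties (a) and (b) hold in each block. The group fixes $\rho_0$, so $\cC^c(\rho_0)$ is invertible.

Since $UX_\pm U^\dagger=\omega^{\mp j(U)}X_\pm$, we have $Y_\pm=\sum_U\omega^{\mp j(U)}Y\otimes\proj U$ for an operator $Y$ independent of $U$. The images of $Y_\pm^\dagger Y_\pm$, $Y_\pm$ and $Y_\pm^2$ under $(\cC^c)^\dagger$ thus have the form
\[
\E_U\ \omega^{\mp lj(U)}\,U^\dagger M_lU,\qquad l=0,1,2,
\]
respectively. Each commutes with all diagonal phases and all Pauli operators, and is therefore classical. The image for $l=1$ transforms under the shift as $Z_\pm$ does, so it is a multiple of $Z_\pm$. Pairing it with $X_\pm^\dagger$ and using $\Tr X_\pm^\dagger Z_\pm=1$ shows that the multiple is $f_\pm$. This proves (c).

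\section{Removing the hiding systems}
\label{app:hide}
We prove Lemma~\ref{lem:hide}. All estimates are uniform in the sign and $\theta$. Write $\cN=\cN^\pm_\theta$. On $\mathbb C^d$, put
\[
\cR(\sigma)=\Tr(\sigma)I/d,\qquad\cP=\id-\cR,\qquad\cD=\frac{d\cR+\id}{d+1}.
\]
For a single sign $e$,
\begin{equation}
\T\cW_e=\frac{d\cR+e\id}{d+e}=\cR+\frac e{d+e}\,\cP.
\label{eq:TW}
\end{equation}
Let $\cI(\rho)=\Tr(\rho)I_{BD_0}$. Its Choi matrix is the identity.

\subsection{Positivity under transposition}
The first expression in~\eqref{eq:TW} gives
\begin{align*}
\T\cN&=(d+1)^{-m}\sum_\alpha\T\widehat\cN_\alpha\otimes\id^{\otimes\alpha}\otimes(d\cR)^{\otimes\alpha^c},\\
\widehat\cN_\alpha&=\delta\cC+(1-\delta)\,\E_v\E_{e\in\Sigma_v}\Bigl[e_\alpha\prod_{j=1}^m\frac{d+1}{d+e_j}\Bigr]\cA_v.
\end{align*}
Let $d\to\infty$ with $m$ fixed. For $\alpha=\emptyset$, the second term of $\widehat\cN_\alpha$ tends to the PPT map $(1-\delta)\E_v\cA_v$. For other $\alpha$, its limit is $O(2^{-m/3})$ by~\eqref{eq:bias}. By Lemma~\ref{lem:cover}(a), we can fix $m$ and $c_1>0$ such that every $\T\widehat\cN_\alpha-c_1\cI$ is completely positive for all large $d$. Summing over $\alpha$ shows that $\T\cN-c_1\cI\otimes\cD^{\otimes m}$ is completely positive. Thus $\cN$ is PPT and
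\begin{equation}
G_{\T\cN}\succeq c_1\,G_\cI\otimes G_\cD^{\otimes m}.
\label{eq:lower}
\end{equation}

\subsection{A measurement available to Eve}
Let $\{\nu_z,\ket z\}$ be a finite weighted projective $3$-design in $\mathbb C^d$; one exists by Carath\'eodory's theorem. Let $\Lambda$ be the measurement channel with effects $\nu_z(3I+d\proj z)/4$. It consists of the channel $\cR+\cP/4$ followed by the POVM $\{d\nu_z\proj z\}$.

A complement of $\cW_{\pm1}$ is $\sigma\mapsto\frac2{d\pm1}S_\pm(\sigma\otimes I)S_\pm$, where $S_\pm$ are the symmetric and antisymmetric projectors. Its first marginal is $\cR+\frac{d\pm2}{2(d\pm1)}\cP$. The coefficient is at least $1/4$ for $d\ge3$, so Eve can implement $\Lambda$ for either sign. She can read $e$, do this on each hiding system, and keep the class of $e$. Hence
\begin{equation}
\Psi\otimes\Lambda^{\otimes m}\text{ is a postprocessing of }\cN^c.
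\label{eq:evesim}
\end{equation}

Define functions of the outcome by $\ell_0(k)=\Tr(k)/d$ and $\ell_1(k)(z)=\frac{4(d+1)}d\bra z\cP(k)\ket z$. The second moment of the design gives $\Lambda^\dagger\ell_0=\cR$ and $\Lambda^\dagger\ell_1=\cP/d$. We claim that, for an absolute constant $c_2$,
\begin{equation}
G_\Lambda\circ\ell_0\preceq2G_\cD,\qquad G_\Lambda\circ\ell_1\preceq\frac{c_2}d\,G_\cD.
\label{eq:design}
\end{equation}
We have $G_\cD(k,h)=(\Tr(k^\dagger h)I+k^\dagger h)/(d+1)$, and both summands are positive forms. The Cauchy--Schwarz inequality gives $G_\Lambda\circ\ell_0=G_\cD\circ\cR\preceq2G_\cD$. It follows that $G_\cD\circ\cP\preceq6G_\cD$. For traceless $k,h$, the second and third moments of the design give
\[
G_\Lambda(\ell_1k,\ell_1h)=\frac{4(d+1)}{d^2}
\Bigl[\frac{3\Tr(k^\dagger h)I}d+\frac{\Tr(k^\dagger h)I+k^\dagger h+hk^\dagger}{d+2}\Bigr].
\]
As an operator on $\mathbb C^d\otimes\cL(\mathbb C^d)\cong(\mathbb C^d)^{\otimes3}$, the form $hk^\dagger$ swaps two factors. It is therefore at most the identity, which is the form $\Tr(k^\dagger h)I$. Thus $G_\Lambda\circ\ell_1\preceq O(1/d)\,G_\cD\circ\cP$, and~\eqref{eq:design} follows.

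\subsection{Dominating the transposed receiver}
The second expression in~\eqref{eq:TW} gives
\[
\T\cN=\T\cM\otimes\cR^{\otimes m}
+\sum_{\alpha\ne\emptyset}\sum_ic_{\alpha,i}\,\T\cA_i\otimes(\cP/d)^{\otimes\alpha}\otimes\cR^{\otimes\alpha^c},
\]
with real coefficients satisfying $\sum_i|c_{\alpha,i}|\le2^m$. Put $\ell_\alpha=\ell_1^{\otimes\alpha}\otimes\ell_0^{\otimes\alpha^c}$ and $a_\alpha(r)=\delta^{-1}\sum_ic_{\alpha,i}r_i$. For $k\in\cL(BD_0)$ and an operator $k'$ on the hiding outputs, define
\[
L'(k\otimes k')=k\otimes\Bigl[\ell_\emptyset(k')+\sum_{\alpha\ne\emptyset}a_\alpha(r)\,\ell_\alpha(k')\Bigr].
\]
By~\eqref{eq:phi}, $(\T\Phi)^\dagger(k\otimes1)=(\T\cM)^\dagger(k)$ and $(\T\Phi)^\dagger(k\otimes r_i)=\delta(\T\cA_i)^\dagger(k)$. So $L'$ is a lift from $\T\cN$ to $\Phi'=\T\Phi\otimes\Lambda^{\otimes m}$. We claim that, for large $d$,
\begin{equation}
G_{\Phi'}\circ L'\preceq G_{\T\cN}.
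\label{eq:dominate}
\end{equation}
The map $L'$ is unital and commutes with multiplication by operators on $BD_0$. The two forms in~\eqref{eq:dominate} therefore agree whenever either argument lies in $\cL(BD_0)\otimes I$. It suffices to compare them on the complementary subspace $\ker(\id\otimes\ell_\emptyset)$, where only terms with $\alpha\ne\emptyset$ occur.

Each $r$-block of $\T\Phi$ is completely positive, and $|a_\alpha|\le2^m/\delta$. Hence the form $G_{\T\Phi}(k\otimes a_\alpha,h\otimes a_\alpha)$ is at most $4^m\delta^{-2}G_{\T\cM}$. Also $G_{\T\cM}\preceq(\dim A_0)G_\cI$, since the Choi matrix of $\T\cM$ is positive with trace $\dim A_0$. Apply Cauchy--Schwarz to the sum over $\alpha$ and then use~\eqref{eq:design}. Every term contains a factor $\ell_1$, so on this subspace
\[
G_{\Phi'}\circ L'\preceq\frac{c_3}d\,G_\cI\otimes G_\cD^{\otimes m},
\]
with $c_3$ independent of $d$. Together with~\eqref{eq:lower}, this proves~\eqref{eq:dominate} once $d\ge c_3/c_1$.

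Inequality~\eqref{eq:dominate} passes to tensor products, so Lemma~\ref{lem:fractional} applies with $s=0$. Transposing an entire output changes no entropy. For every ensemble on the joint input of $\cN_1,\dots,\cN_n$, we obtain
\begin{align*}
\chi\Bigl(\bigotimes_i\cN_i\Bigr)=\chi\Bigl(\bigotimes_i\T\cN_i\Bigr)
&\le\chi\Bigl(\bigotimes_i(\T\Phi_i\otimes\Lambda^{\otimes m})\Bigr)
=\chi\Bigl(\bigotimes_i(\Phi_i\otimes\Lambda^{\otimes m})\Bigr)\\
&\le\chi\Bigl(\bigotimes_i(\Psi_i\otimes\Lambda^{\otimes m})\Bigr)
\le\chi\Bigl(\bigotimes_i\cN_i^c\Bigr).
\end{align*}
For the second inequality, condition on the classical outcomes of all copies of $\Lambda$ and apply the hypothesis of Lemma~\ref{lem:hide} to each conditional ensemble. The last inequality follows from~\eqref{eq:evesim} and data processing. This proves Lemma~\ref{lem:hide}.

\end{document}
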